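\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathsf A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Robust Equilibria of Potential Games\\ on Unimodular Random Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the equilibrium of a representative player on a unimodular random tree is a limit of exact equilibria of finite games. We consider degrees at most $D$, compact convex action sets, $1$-strongly convex private costs of finite range, and a symmetric bilinear interaction of norm less than $1/(2\sqrt{D-1})$. An equilibrium is called robust if it is such a limit along every approximating graph sequence, even when a vanishing fraction of the players is committed. We prove that a robust equilibrium must attain the lowest potential achievable along any approximating sequence. If it misses that level by $\eta$, we construct finite games all of whose equilibria stay at distance at least $c\eta$ from it. The constant $2\sqrt{D-1}$ is optimal over this class of trees. On the regular tree, robustness is decided, up to ties, by a potential with two representative players. In the linear public goods game, within the same range of interactions, convergence can fail exactly when the substitution parameter is at least $1/D$. This failure needs no committed players and occurs although the limiting potential is strongly convex.
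\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 91A07, 91A14, 91A43, 05C80
\item[Keywords:] network games, potential games, unimodular trees, local weak convergence, equilibrium selection, spatial coupling
\end{description}

\section{Introduction}

An infinite-player game is useful to the extent that its equilibria describe those of large finite games. For dense networks, a contraction condition on the limiting graphon gives such a description \cite{PO}. For sparse networks, the limit is a unimodular random graph \cite{AL,BS}. Convergence of equilibria has been proved for a linear-quadratic model on transitive graphs by Lacker and Soret \cite{LS}, and for general locally convergent graphs under a contraction condition by Neuman and Tuschmann \cite{NTa}.

In a second paper \cite{NT}, Neuman and Tuschmann develop a variational theory that needs no contraction. They attach a potential $\Phi$ to a game on a unimodular random graph. When costs are convex in the own action, minimizers of $\Phi$ are quenched Nash equilibria, and the converse holds if $\Phi$ is convex (see \cite{NT}, Theorem~3.5). They also study the convergence of the finite potentials at a fixed action rule (see \cite{NT}, Theorem~3.9), and propose it as a source of information about finite equilibria. One of their main examples is the $D$-regular tree $T_D$, where the whole game reduces to one player. This leads to our question:
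\begin{center}
\emph{Which equilibria of the representative player are limits of finite equilibria?}
\end{center}

We study it on unimodular random trees of degree at most $D$, for games with $1$-strongly convex private costs of finite range and interaction cost $\langle a,Bb\rangle$, where $2\sqrt{D-1}\,\|B\|<1$. This range extends past the contraction regime $D\|B\|<1$, and it allows nonconvex potentials with several equilibria. We call an equilibrium robust if it is a limit of exact equilibria along every approximating sequence, with any vanishing fraction of committed players.

Our main result, Theorem~\ref{thm:lower}, is a lower bound. Let $\Phi_\ast$ be the lowest potential that profiles on approximating graphs can achieve. For an action rule $x^\ast$ with $\Phi(x^\ast)>\Phi_\ast$, we construct approximating games in which \emph{every} equilibrium is at distance at least $c(\Phi(x^\ast)-\Phi_\ast)$ from $x^\ast$. This has two consequences for the theory of \cite{NT}. First, a robust equilibrium minimizes $\Phi$ even when $\Phi$ is not convex (Theorem~\ref{thm:robust}). The constant $2\sqrt{D-1}$ in this statement is optimal (Proposition~\ref{prop:sharp}). Second, minimizing $\Phi$ does not suffice for robustness, even when $\Phi$ is strongly convex. On $T_D$ the correct criterion, up to ties, is to minimize a potential with \emph{two} representative players (Corollary~\ref{cor:tree}). For the public goods game of \cite{BKD}, we find the exact threshold for convergence within our range, without committed players (Theorem~\ref{thm:public}).

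Our notion of robustness is modeled on that of Kajii and Morris \cite{KM} for incomplete information. In that setting, Ui \cite{Ui} proved that unique potential maximizers are robust to canonical elaborations. Oyama and Takahashi \cite{OT} obtained a converse in terms of monotone potentials for generic binary-action supermodular games. Morris \cite{Mo} studied contagion in binary coordination games on networks. The necessity arguments in these works use monotone best replies. Here actions are continuous, there is no order structure, and the local limit of the networks is prescribed.

The construction borrows the idea of spatial coupling from coding theory \cite{KRU}. Comparing a coupled profile with its own translate is the argument used for density-evolution recursions in \cite{DJM,YJNP}. In our setting, degrees stay bounded and an equilibrium need not follow such a recursion or vary slowly in space. We replace these properties by a spectral estimate for covers with random shifts, whose proof adapts the trace method of Mohanty, O'Donnell and Paredes \cite{MOP}.

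Section~\ref{sec:model} describes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} gives examples. The proofs are in Sections~\ref{sec:covers}--\ref{sec:proofs-examples}.

\section{Model Setup}\label{sec:model}

\subsection{The game and its potential}

Fix $D\ge3$ and put $\rho:=2\sqrt{D-1}$. All graphs are simple and have degrees at most $D$. We write $[G,o]$ for the isomorphism class of the component of $o$, rooted at $o$, and $B_r(G,o)$ for the induced ball of radius $r$. For finite graphs $G_n$, the notation $G_n\to\mu$ means that, for each $r$, the law of the $r$-ball around a uniform vertex converges to its law under $\mu$.

Throughout, $\mu$ is a unimodular measure \cite{AL} concentrated on trees. Every such $\mu$ is the limit of some sequence of finite graphs \cite{El,BLS}. Let $K$ be a nonempty compact convex subset of a separable real Hilbert space $H$ with norm $|\cdot|$. Given a profile $x\in K^{V(G)}$, player $v$ pays
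\[
J_v^G(x):=f([G,v],x_v)+\langle x_v,(\A x)_v\rangle,\qquad (\A x)_v:=\sum_{u\sim v}Bx_u .
\]

\begin{assumption}\label{ass:game}
\begin{enumerate}[label=(\roman*)]
\item There is $R\in\N$ such that $f([G,o],\cdot)$ depends only on $B_R(G,o)$. Each of these functions has a Lipschitz gradient, and $a\mapsto f([G,o],a)-\frac12|a|^2$ is convex.
\item The operator $B:H\to H$ is bounded and self-adjoint.
\item We have $\rho\|B\|<1$.
\end{enumerate}
\end{assumption}

These games satisfy Assumptions~2.10 and 3.4 of \cite{NT}, with $h=\psi=\langle a,Bb\rangle$. We set $\gamma:=(1-\rho\|B\|)/2$, so that
\begin{equation}\label{eq:gamma}
(\rho+\gamma)\|B\|\le1-\gamma .
\end{equation}
Let $\mathcal K$ be the set of action rules, that is, of measurable maps $[G,o]\mapsto x([G,o])\in K$. A rule induces the profile $x_v=x([G,v])$. It is a quenched Nash equilibrium if the root plays a best reply $\mu$-almost surely. The potential of \cite{NT} is
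\[
\Phi(x):=\int\Big(f([G,o],x_o)+\tfrac12\langle x_o,(\A x)_o\rangle\Big)\,\mu(d[G,o]).
\]
For an arbitrary profile on a finite graph $G$, define
\[
\Psi_G(x):=\frac1{|G|}\sum_{v}\Big(f([G,v],x_v)+\tfrac12\langle x_v,(\A x)_v\rangle\Big),\qquad
\|x\|_G^2:=\frac1{|G|}\sum_v|x_v|^2 .
\]

\subsection{Convergence and robustness}

A rule $x\in\mathcal K$ matters only up to $\mu$-null sets, so we transfer it to finite graphs through local approximations. Let $x^{(r)}$ be the conditional expectation of $x$ given $B_r(G,o)$, set equal to a fixed point of $K$ on balls of probability zero. By martingale convergence, $x^{(r)}\to x$ in $L^2(\mu,H)$. By the mass-transport principle, $\Phi$ is Lipschitz on $\mathcal K$ in this norm. Hence, whenever $G_n\to\mu$,
\begin{equation}\label{eq:transfer}
\lim_{r\to\infty}\lim_{n\to\infty}\Psi_{G_n}(x^{(r)})=\lim_{r\to\infty}\Phi(x^{(r)})=\Phi(x).
\end{equation}
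We say that profiles $x_n$ on $G_n$ \emph{converge to $x$} if
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\|x_n-x^{(r)}\|_{G_n}=0 .
\]
On $T_D$ a rule is a single action $a\in K$, and this means $\|x_n-a\|_{G_n}\to0$.

\begin{remark}
Theorem~3.9 of \cite{NT} asserts convergence of the potentials at a measurable rule, without local approximation. It holds for continuous rules, but not in the stated generality. Along cycles, with $f(a)=a^2$ and no interaction, the indicator that the graph is finite has potential $1$ for each $n$ and $0$ in the limit. We only use \eqref{eq:transfer}.
\end{remark}

A \emph{commitment} on a finite graph is a set $S$ of players together with a prescribed action in $K$ for each of them. An equilibrium under this commitment is a profile that takes the prescribed values on $S$ and in which all other players play best replies. One exists, since we may minimize $\Psi_G$ over the remaining actions. Commitments on $G_n$ are \emph{vanishing} if $|S_n|/|G_n|\to0$.

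\begin{definition}
A rule $x^\ast\in\mathcal K$ is robust if, for every sequence $G_n\to\mu$ and all vanishing commitments, there are equilibria $x_n$ on $G_n$ that converge to $x^\ast$.
\end{definition}

Only one convergent choice of equilibria is required. To disprove robustness, one must therefore control all equilibria of the finite games.

\section{Main Results}\label{sec:results}

\subsection{The lower bound}

Define
\[
\Phi_\ast:=\inf\Big\{\liminf_{n\to\infty}\ \min\Psi_{G_n}\ :\ G_n\to\mu\Big\}.
\]
By \eqref{eq:transfer}, $\Phi_\ast\le\Phi(x)$ for every $x\in\mathcal K$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:game}, there is $c>0$, depending only on $D$, $K$, $f$ and $B$, with the following property. Let $x^\ast\in\mathcal K$ satisfy $\Phi(x^\ast)>\Phi_\ast$. Then there are finite graphs $G_n\to\mu$ and vanishing commitments whose sets of equilibria $\mathcal E_n$ satisfy
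\[
\liminf_{n\to\infty}\ \inf_{x\in\mathcal E_n}\|x-(x^\ast)^{(r)}\|_{G_n}\ \ge\ c\,\big(\Phi(x^\ast)-\Phi_\ast\big)
\]
for all sufficiently large $r$.
\end{theorem}

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:proof-lower}. It applies equally to strict equilibria and to strict local minimizers of $\Phi$.

\subsection{Robust equilibria and minimizers}

\begin{theorem}\label{thm:robust}
Let Assumption~\ref{ass:game} hold. For $x^\ast\in\mathcal K$, each of the following statements implies the next.
\begin{enumerate}[label=(\roman*)]
\item Whenever $G_n\to\mu$ and $\limsup_n\Psi_{G_n}(x_n)\le\Phi(x^\ast)$, the profiles $x_n$ converge to $x^\ast$.
\item The rule $x^\ast$ is robust.
\item Along every sequence $G_n\to\mu$, we have $\min\Psi_{G_n}\to\Phi(x^\ast)$.
\item The rule $x^\ast$ minimizes $\Phi$ over $\mathcal K$.
\end{enumerate}
\end{theorem}

The substantial implication is (ii)$\implies$(iii). It derives global optimality from a requirement that involves only unilateral deviations.

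\subsection{The regular tree}

For $\mu$ concentrated on $T_D$, write $f_0:=f([T_D,o],\cdot)$ and define the two-player potential
\[
\Phi_2(a,b):=\frac{f_0(a)+f_0(b)}2+\frac D2\langle a,Bb\rangle,\qquad a,b\in K.
\]
The potential of the representative player is its restriction to the diagonal, $\Phi(a)=\Phi_2(a,a)$.

\begin{corollary}\label{cor:tree}
Let Assumption~\ref{ass:game} hold on $T_D$. Then $\Phi_\ast=\min_{K\times K}\Phi_2$. If $a^\ast$ is robust, then $(a^\ast,a^\ast)$ minimizes $\Phi_2$. If $(a^\ast,a^\ast)$ is the only minimizer of $\Phi_2$, then $a^\ast$ is robust.
\end{corollary}

In particular, no robust equilibrium exists if $\Phi_2$ has no minimizer on the diagonal. We make no general claim when a diagonal minimizer ties with another minimizer.

The second player is not needed along sequences with optimal spectral expansion.

\begin{proposition}\label{prop:random}
Let Assumption~\ref{ass:game} hold. Let $G_n\to T_D$ be $D$-regular graphs whose adjacency operators have norm at most $\rho+o(1)$ on functions of mean zero, and fix vanishing commitments.
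\begin{enumerate}[label=(\roman*)]
\item For any equilibria $x_n$ on $G_n$, there are quenched Nash equilibria $a_n\in K$ on $T_D$ with $\|x_n-a_n\|_{G_n}\to0$.
\item Every strict local minimizer of $\Phi$ on $K$ is a limit of equilibria on $G_n$.
\end{enumerate}
\end{proposition}

By Friedman's theorem \cite{Fr}, the random regular graphs of Example~2.15 in \cite{NT} satisfy the spectral hypothesis with high probability. Theorem~\ref{thm:robust}, Corollary~\ref{cor:tree} and Proposition~\ref{prop:random} are proved in Section~\ref{sec:proof-robust}.

\section{Examples}\label{sec:examples}

In this section $H=\R$ and $K=[0,1]$.

\subsection{The public goods game}

Take $f(a)=\frac12a^2-a$ and $B=\delta>0$. The best reply is $\max\{0,1-\delta\sum_{u\sim v}x_u\}$, as in \cite{BKD}. On $T_D$,
\[
\Phi(a)=\tfrac12(1+\delta D)a^2-a
\]
is strongly convex, and $a^\ast=1/(1+\delta D)$ is the unique quenched Nash equilibrium. The next result involves no committed players.

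\begin{theorem}\label{thm:public}
Let $0<\delta<1/(2\sqrt{D-1})$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta<1/D$, then along every sequence $G_n\to T_D$, all Nash equilibria converge to $a^\ast$.
\item If $\delta\ge1/D$, then there are $c>0$ and connected graphs $G_n\to T_D$ such that every Nash equilibrium $x$ on $G_n$ satisfies $\|x-a^\ast\|_{G_n}\ge c$.
\end{enumerate}
\end{theorem}

\begin{remark}
The range in (ii) is nonempty for every $D\ge3$. In this range all equilibria on random regular graphs converge to $a^\ast$ in probability, by Proposition~\ref{prop:random}. Thus two graph sequences with the same local limit can have disjoint sets of limiting equilibria. The failure concerns exact equilibria: in the constant profile $a^\ast$, all but $o(|G_n|)$ players play a best reply.
\end{remark}

\subsection{Coordination games}

\begin{example}
Take $f(a)=\frac12a^2+\tau a$ and $B=-\beta$, with $1/D<\beta<1/\rho$ and $0<\tau<\beta D-1$. On $T_D$,
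\[
\Phi(a)=\tau a-\frac{\beta D-1}2a^2,\qquad
\Phi_2(a,b)=\frac{\Phi(a)+\Phi(b)}2+\frac{\beta D}4(a-b)^2 .
\]
Both $0$ and $1$ are strict local minimizers of $\Phi$, so both survive along the sequences of Proposition~\ref{prop:random}. By Corollary~\ref{cor:tree}, the only robust rule is $1$ if $2\tau<\beta D-1$, and it is $0$ if $2\tau>\beta D-1$.
\end{example}

A variant of this game shows that the constant in Assumption~\ref{ass:game}(iii) cannot be improved in Theorems~\ref{thm:lower} and \ref{thm:robust}.

\begin{proposition}\label{prop:sharp}
For every $\beta>1/\rho$, there are an infinite unimodular random tree and a game satisfying Assumption~\ref{ass:game}(i)--(ii), with $\|B\|=\beta$, that has a robust quenched Nash equilibrium which does not minimize $\Phi$.
\end{proposition}

The tree in Proposition~\ref{prop:sharp} is not regular, and we do not determine the best constant for $T_D$ alone. Theorem~\ref{thm:public} and Proposition~\ref{prop:sharp} are proved in Section~\ref{sec:proofs-examples}.

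\section{Covers with Random Shifts}\label{sec:covers}

A \emph{finite cover} of a finite graph $X$ is a finite graph $X'$ with a homomorphism onto $X$ that is bijective on the neighbors of each vertex and has fibers of equal size. A ball of $X$ that is a tree lifts isomorphically to $X'$. Consequently, if $X_n\to\mu$ and $X_n'$ covers $X_n$, then $X_n'\to\mu$, and lifting a profile changes its potential by $o(1)$, uniformly in the profile.

For $w\in\N$, a \emph{$w$-shift} on $X$ assigns to each oriented edge an integer $s(u,v)=-s(v,u)\in[-w,w]$. For $\omega\in[-\pi,\pi]$, let $A_\omega$ be the Hermitian matrix with entries $\mathbf 1_{\{u\sim v\}}e^{i\omega s(u,v)}$. Put
\[
\Omega_w:=\big\{\omega\in[-\pi,\pi]:(2w+1)|\sin(\omega/2)|\ge\sqrt{D-1}\big\}.
\]
We call $s$ \emph{mixing} if $\|A_\omega\|\le\rho+\gamma$ for all $\omega\in\Omega_w$.

\begin{lemma}\label{lem:shift}
For every $w\in\N$, every finite graph $X_0$ has finite covers of arbitrarily large girth that carry a mixing $w$-shift.
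\end{lemma}

\begin{proof}
\textbf{Step 1.} We first obtain covers of logarithmic girth, following Margulis \cite{Ma}. Assign to the edges of $X_0$ distinct free generators $T_{uv}=T_{vu}^{-1}$ of a free subgroup of $\mathrm{SL}_2(\Z)$, and let $\Lambda\ge2$ bound their norms. For a prime $p$, join $(u,a)$ to $(v,aT_{uv})$ in $V(X_0)\times\mathrm{SL}_2(\Z/p\Z)$. This is a cover with at most $p^3|X_0|$ vertices.

A cycle of length $\ell$ in this cover yields a reduced word of length $\ell$. Its value is an integer matrix different from the identity but congruent to it modulo $p$, so $\Lambda^\ell\ge p-1$. Hence there is a constant $C_1$ such that, for arbitrarily large $g\in\N$, some cover $X$ has girth greater than $2g$ and at most $e^{C_1g}$ vertices.

\textbf{Step 2.} Put $q:=D-1$ and $N:=2mg$, where $m\in\N$ is chosen below. For a walk $W$, let $e(W)$ be the number of distinct edges it uses. We claim that, for every vertex $v$ and every $j\le N$,
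\begin{equation}\label{eq:count}
\sum_W q^{-e(W)}\le(2N+2)^{2m},
\end{equation}
where the sum is over non-backtracking walks of length $j$ from $v$.

Cut the walk at fixed times into at most $2m$ pieces of length at most $g$. Each piece is a path, by the girth bound. Fix the earlier pieces, and let $U$ be the set of vertices visited so far, including the starting vertex of the next piece. Let $u$ be the last vertex of the next piece that lies in $U$. There are at most $N+1$ choices for $u$.

The girth bound shows that $u$ determines the piece up to $u$, and hence the number $k$ of its remaining steps. These steps use $k$ new edges and can be chosen in at most $2q^k$ ways. Summing $q^{-\#\{\text{new edges}\}}$ over the next piece therefore gives at most $2(N+1)$. Iterating proves \eqref{eq:count}.

\textbf{Step 3.} Choose the shifts independently and uniformly from $\{-w,\dots,w\}$, one for each edge. For $\omega\in\Omega_w$,
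\[
|\E e^{i\omega s(u,v)}|=\frac{|\sin((2w+1)\omega/2)|}{(2w+1)|\sin(\omega/2)|}\le q^{-1/2}.
\]
A walk $W$ of length $j$ uses at least $2e(W)-j$ edges exactly once. By independence, its total shift $s(W)$ satisfies
\begin{equation}\label{eq:phase}
|\E e^{i\omega s(W)}|\le q^{j/2-e(W)} .
\end{equation}

Erasing backtracks turns a closed walk of length $N$ from $v$ into a non-backtracking walk $W$ from $v$, of some length $j\le N$, with the same total shift. The universal cover of each component of $X$ is a subtree of $T_D$. The number of walks that reduce to $W$ is thus at most the number $n_j$ of walks of length $N$ between two vertices at distance $j$ in $T_D$. The adjacency operator of $T_D$ has norm $\rho$ \cite{Ke}, and a sphere of radius $j$ has at least $q^j$ vertices. Hence $q^jn_j^2\le\rho^{2N}$. Together with \eqref{eq:count} and \eqref{eq:phase}, this gives
\[
\E\operatorname{tr}A_\omega^N\le e^{C_1g}\rho^N(2N+2)^{2m+1}.
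\]
Since $N$ is even, Markov's inequality yields
\[
\mathbb P\big(\|A_\omega\|>\rho+\gamma/2\big)\le e^{C_1g}\Big(\frac{\rho}{\rho+\gamma/2}\Big)^{2mg}(4mg+2)^{2m+1}.
\]
Fix $m$ so large that this tends to zero as $g\to\infty$. Finally, $\|A_\omega-A_{\omega'}\|\le Dw|\omega-\omega'|$. A union bound over a finite $\gamma/(2Dw)$-net of $\Omega_w$, which does not depend on $g$, completes the proof.
\end{proof}

A shift on $X=(V,E)$ defines an infinite cover $\widetilde X$ on $V\times\Z$, with edges
\[
(u,t)\sim(v,t+s(u,v)),\qquad u\sim v,\ t\in\Z .
\]
We call $t$ the \emph{height}. For finitely supported $H$-valued functions on $\widetilde X$, we use the inner product $(y,y'):=|V|^{-1}\sum_p\langle y_p,y'_p\rangle$ and its norm $\|\cdot\|$. Set
\[
Q(y):=\|y\|^2+(y,\A y),\qquad y^-(v,t):=y(v,t-1),\qquad \partial y:=y^--y.
\]
The form $Q$ need not be positive. The next lemma shows that it is nearly coercive on differences of translates.

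\begin{lemma}\label{lem:garding}
If $s$ is a mixing $w$-shift and $y=\partial z+e$ with $z$ and $e$ finitely supported, then
\[
Q(y)\ge\gamma\|y\|^2-2D^2\big(w^{-2}\|z\|^2+\|e\|^2\big).
\]
\end{lemma}

\begin{proof}
The Fourier transform in the height turns $\A$ into multiplication by $A_\omega\otimes B$. By \eqref{eq:gamma}, this operator has norm at most $1-\gamma$ on $\Omega_w$. It has norm at most $D$ everywhere. Let $\Pi$ be the projection onto frequencies outside $\Omega_w$. Plancherel's theorem gives $Q(y)\ge\gamma\|y\|^2-D\|\Pi y\|^2$. The multiplier of $\partial$ has modulus $2|\sin(\omega/2)|$, which is at most $\sqrt D/w$ outside $\Omega_w$. Thus $\|\Pi y\|\le\sqrt D\,\|z\|/w+\|e\|$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

The next proposition is the core of the argument. It says that best replies on $\widetilde X$ cannot lead from a profile $\xi$ to a long stretch near a profile $\zeta$ of higher potential. Player $(v,t)$ is given the private cost $f_v:=f([X,v],\cdot)$, and profiles on $X$ are identified with their lifts.

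\begin{proposition}\label{prop:core}
There is $c_0>0$, depending only on $D$, $K$, $f$ and $B$, such that the following holds for every $\eta>0$ and all sufficiently large $w$, uniformly in $X$. Put $L:=\lfloor c_0\eta w^2\rfloor$. Let $X=(V,E)$ be a finite graph with a mixing $w$-shift, and let $\xi,\zeta\in K^V$ satisfy $\Psi_X(\zeta)-\Psi_X(\xi)\ge\eta$. Let $x$ be a profile on $\widetilde X$ such that, for all $v\in V$:
\begin{enumerate}[label=(\alph*)]
\item $x(v,t)=\xi_v$ for $t\le-w$;
\item player $(v,t)$ plays a best reply for $1\le t\le7L$;
\item for $t\le0$, either $(v,t)$ plays a best reply or $x(v,t)=x(v,t-1)$.
\end{enumerate}
Then
\[
\sigma^2:=\frac1{L|V|}\sum_{v\in V}\sum_{t=1}^{7L}|x(v,t)-\zeta_v|^2\ \ge\ (c_0\eta)^2 .
\]
\end{proposition}

\begin{proof}
Constants $C$ depend only on $D$, $K$, $f$ and $B$. We first take any integer $L$ with $w+2\le L\le w^2$, put $\kappa:=L/w^2$, and prove that
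\begin{equation}\label{eq:goal}
\eta\le C_0\Big(\kappa+\frac{\sigma^2}{\kappa}+\frac1L\Big)
\end{equation}
for such a constant $C_0$. Write $z:=x-\zeta$ and $y:=\partial x=\partial z$.

\textbf{Step 1: cutoffs.} We use two piecewise linear functions of the height. The function $\theta$ vanishes outside $[L,6L]$ and equals $1$ on $[2L,5L]$. The function $\varphi$ equals $1$ on $(-\infty,3L]$ and vanishes on $[4L,\infty)$. Both are $1/L$-Lipschitz. By (a), $\varphi y$ is finitely supported, as is $\theta y$. For $\lambda\in\{\theta,\varphi\}$, symmetry of $B$ gives
\[
(\lambda^2y,\A y)-(\lambda y,\A(\lambda y))=\frac1{|V|}\sum_{\{p,q\}}(\lambda_p-\lambda_q)^2\langle y_p,By_q\rangle,
\]
where the sum is over the edges of $\widetilde X$. We have $|\lambda_p-\lambda_q|\le w/L$. Every contributing edge has both heights in $[2,7L]$, and the restriction of $y$ to these heights has squared norm at most $4L\sigma^2$. Therefore
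\begin{equation}\label{eq:localize}
\big|\,\|\lambda y\|^2+(\lambda^2y,\A y)-Q(\lambda y)\big|\le C\sigma^2/\kappa .
\end{equation}

\textbf{Step 2: an interior bound on $y$.} If $p=(v,t)$ plays a best reply, then
\begin{equation}\label{eq:VI}
\langle\nabla f_v(x_p)+(\A x)_p,\,a-x_p\rangle\ge0\qquad\text{for all }a\in K.
\end{equation}
For $2\le t\le7L$, apply \eqref{eq:VI} at $(v,t)$ and at $(v,t-1)$, each time taking $a$ to be the action of the other player. Adding the two inequalities and using strong convexity gives
\[
|y_p|^2+\langle y_p,(\A y)_p\rangle\le0 .
\]
Multiply by $\theta_p^2$ and sum. By \eqref{eq:localize}, $Q(\theta y)\le C\sigma^2/\kappa$. Moreover,
\[
\theta y=\partial(\theta z)-(\partial\theta)z^-,\qquad\|\theta z\|^2\le L\sigma^2,\qquad\|(\partial\theta)z^-\|^2\le\sigma^2/L .
\]
Lemma~\ref{lem:garding} and $\kappa\le1$ now imply
\begin{equation}\label{eq:interior}
\|\theta y\|^2\le C\sigma^2/\kappa .
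\end{equation}

\textbf{Step 3: comparison with the translate.} By (b) and (c), inequality \eqref{eq:VI} holds with $a=x^-_p$ at every height $t\le7L$. Define, on vertices $p=(v,t)$ and edges $e=\{p,q\}$,
\[
U_p:=f_v(x_p)-f_v(\zeta_v)+\langle(\A\zeta)_v,z_p\rangle,\qquad W_e:=\langle z_p,Bz_q\rangle .
\]
Strong convexity gives $f_v(x_p^-)-f_v(x_p)\ge\langle\nabla f_v(x_p),y_p\rangle+\frac12|y_p|^2$. Since $\A\zeta$ does not depend on the height, we obtain
\begin{equation}\label{eq:pointwise}
(\partial U)_p+\langle(\A z)_p,y_p\rangle\ge\tfrac12|y_p|^2,\qquad t\le7L .
\end{equation}
Translation in the height also acts on edges, and
\[
(\partial W)_e=\langle y_p,Bz_q\rangle+\langle y_q,Bz_p\rangle+\langle y_p,By_q\rangle .
\]
Put $\chi:=\varphi^2$ and $\chi_e:=(\chi_p+\chi_q)/2$. Multiplying \eqref{eq:pointwise} by $\chi_p$, summing, and grouping the interaction terms by edges gives
\begin{equation}\label{eq:three}
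I_1+I_2\ge I_3,
\end{equation}
where
\begin{align*}
I_1&:=\frac1{|V|}\Big(\sum_p\chi_p(\partial U)_p+\sum_e\chi_e(\partial W)_e\Big),\\
I_2&:=\frac1{|V|}\sum_{\{p,q\}}\frac{\chi_p-\chi_q}2\big(\langle y_p,Bz_q\rangle-\langle y_q,Bz_p\rangle\big),\\
I_3&:=\tfrac12\big(\|\varphi y\|^2+(\varphi^2y,\A y)\big).
\end{align*}
All these sums have finitely many nonzero terms.

\textbf{Step 4: the three terms.} On each translation orbit of vertices, summation by parts gives
\[
\sum_t\chi_t(U_{t-1}-U_t)=U_{-\infty}-\sum_t(\chi_t-\chi_{t+1})U_t .
\]
The same formula holds for $W$ on each orbit of edges. By (a), the boundary terms contribute
\begin{align*}
&\frac1{|V|}\sum_{v}\Big(f_v(\xi_v)-f_v(\zeta_v)+\langle(\A\zeta)_v,\xi_v-\zeta_v\rangle\Big)\\
&\qquad+\frac1{|V|}\sum_{\{u,v\}\in E}\langle\xi_u-\zeta_u,B(\xi_v-\zeta_v)\rangle=\Psi_X(\xi)-\Psi_X(\zeta)
\end{align*}
to $I_1$. The increments of $\chi$ are at most $2/L$, and the nonzero ones involve only heights in $[2L,5L]$. Also, $|U_p|\le C|z_p|$ and $|W_{\{p,q\}}|\le C|z_p|$. The Cauchy--Schwarz inequality thus yields
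\[
I_1\le-\eta+C\sigma .
\]

On an edge contributing to $I_2$, we have $\theta_p=\theta_q=1$ and $|\chi_p-\chi_q|\le2w/L$. By \eqref{eq:interior},
\[
|I_2|\le C\frac wL\|\theta y\|\,\|\theta z\|\le C\frac wL\cdot\frac{\sigma}{\sqrt\kappa}\cdot\sqrt L\,\sigma=\frac{C\sigma^2}{\kappa}.
\]

For $I_3$, write
\[
\varphi y=\partial\big(\varphi(x-\xi)\big)-(\partial\varphi)(x-\xi)^- .
\]
The function $\varphi(x-\xi)$ is bounded and supported on heights in $[-w,4L]$, so its squared norm is at most $CL$. The last term has squared norm at most $C/L$. Lemma~\ref{lem:garding} and \eqref{eq:localize} give
\[
I_3\ge-C\big(\kappa+1/L+\sigma^2/\kappa\big).
\]
Inserting these bounds into \eqref{eq:three} and using $2\sigma\le\kappa+\sigma^2/\kappa$ proves \eqref{eq:goal}.

\textbf{Step 5: the choice of $L$.} Enlarge $C_0$ so that it bounds $\max\Psi_X-\min\Psi_X$ for every $X$, and set $c_0:=1/(4C_0)$. We may then assume $\eta\le C_0$. For large $w$, the integer $L=\lfloor c_0\eta w^2\rfloor$ satisfies
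\[
w+2\le L\le w^2,\qquad c_0\eta/2\le\kappa\le c_0\eta,\qquad C_0/L\le\eta/4 .
\]
Hence \eqref{eq:goal} gives $\sigma^2\ge\eta\kappa/(2C_0)\ge(c_0\eta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\eta:=(\Phi(x^\ast)-\Phi_\ast)/2$. After passing to a subsequence, the definition of $\Phi_\ast$ provides graphs $X_n\to\mu$ and profiles $\xi_n$ with
\begin{equation}\label{eq:xi}
\limsup_{n\to\infty}\Psi_{X_n}(\xi_n)\le\Phi(x^\ast)-\tfrac32\eta .
\end{equation}
Both properties are preserved under finite covers. By Lemma~\ref{lem:shift}, we may therefore assume that $X_n$ has girth at least $n$ and carries a mixing $w$-shift with $w=n$.

For large $n$, put $L:=\lfloor c_0\eta w^2\rfloor$, and let $G_n$ be the quotient of $\widetilde X_n$ in which heights are taken modulo $7L+w$. It is a finite cover of $X_n$, so $G_n\to\mu$. Commit the players of heights $1-w,\dots,0$ to $\xi_n$. They form a fraction $w/(7L+w)\to0$ of all players.

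Fix $r$ so large that $\Phi((x^\ast)^{(r)})>\Phi(x^\ast)-\eta/2$, and let $\zeta_n$ be the profile induced by $(x^\ast)^{(r)}$ on $X_n$. By \eqref{eq:xi}, $\Psi_{X_n}(\zeta_n)-\Psi_{X_n}(\xi_n)\ge\eta$ for large $n$. For $n>2\max\{r,R\}+1$, all balls of radius $\max\{r,R\}$ lift isomorphically. The private costs on $G_n$ and the profile induced there by $(x^\ast)^{(r)}$ are then the lifts of those on $X_n$.

Let $x$ be any equilibrium on $G_n$. Keep its values at heights $1,\dots,7L$ and extend it by $\xi_n$ to the rest of $\widetilde X_n$. An edge changes the height by at most $w$, so players at heights $1,\dots,7L$ face the same actions as in $G_n$. Thus (a)--(c) of Proposition~\ref{prop:core} hold, and
\[
\|x-(x^\ast)^{(r)}\|_{G_n}^2\ge\frac{L\sigma^2}{7L+w}\ge\frac{(c_0\eta)^2}8 .
\]
The theorem follows with $c=c_0/6$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:robust}, Corollary~\ref{cor:tree} and Proposition~\ref{prop:random}}\label{sec:proof-robust}

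\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $G_n\to\mu$, fix vanishing commitments, and let $x_n$ minimize $\Psi_{G_n}$ subject to them. Then $x_n$ is an equilibrium. Changing $o(|G_n|)$ actions changes $\Psi_{G_n}$ by $o(1)$, so \eqref{eq:transfer} implies
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\Psi_{G_n}(x_n)\le\inf_{\mathcal K}\Phi\le\Phi(x^\ast).
\end{equation}
Hence (i) implies (ii). If (ii) holds, Theorem~\ref{thm:lower} gives $\Phi(x^\ast)=\Phi_\ast$. The definition of $\Phi_\ast$ and \eqref{eq:limsup}, with no committed players, then give (iii). Finally, (iii) and \eqref{eq:limsup} along any one sequence $G_n\to\mu$ give (iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
If $G_n\to T_D$, all but $o(|G_n|)$ players have degree $D$ and private cost $f_0$. Uniformly in $x$, we therefore have
\begin{equation}\label{eq:edge}
\Psi_{G_n}(x)=\frac1{|E(G_n)|}\sum_{\{u,v\}\in E(G_n)}\Phi_2(x_u,x_v)+o(1).
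\end{equation}
Thus $\Phi_\ast\ge\min\Phi_2$. Equality is attained along covers of $K_{D,D}$ with growing girth, by placing the two coordinates of a minimizer on the two sides. Theorem~\ref{thm:lower} now gives the necessary condition.

Suppose that $(a^\ast,a^\ast)$ is the only minimizer. By compactness, $\Phi_2-\min\Phi_2$ is bounded away from zero outside each neighborhood of this point. Hence \eqref{eq:edge} implies statement (i) of Theorem~\ref{thm:robust}, and $a^\ast$ is robust.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Write $\bar x\in K$ for the mean of a profile. For large $n$, \eqref{eq:gamma} gives $\|\A(x-\bar x)\|_{G_n}\le(1-\gamma)\|x-\bar x\|_{G_n}$.

(i) Let $b(u)$ minimize $f_0(a)+\langle a,u\rangle$ over $a\in K$. By strong convexity, $b$ is $1$-Lipschitz. In an equilibrium $x$, all but $o(|G_n|)$ players satisfy $x_v=b((\A x)_v)$. Hence
\[
\|x-\bar x\|_{G_n}\le\|x-b(DB\bar x)\|_{G_n}\le(1-\gamma)\|x-\bar x\|_{G_n}+o(1).
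\]
It follows that $\|x_n-\bar x_n\|_{G_n}\to0$ and $|\bar x_n-b(DB\bar x_n)|\to0$. Every limit point of $(\bar x_n)$ is therefore a quenched Nash equilibrium. Compactness of $K$ gives (i).

(ii) Strong convexity and the spectral bound give, uniformly in $x$,
\[
\Psi_{G_n}(x)\ge\Phi(\bar x)+\tfrac\gamma2\|x-\bar x\|_{G_n}^2-o(1).
\]
Let $a^\ast$ be the only minimizer of $\Phi$ on $\{a\in K:|a-a^\ast|\le\varepsilon\}$. Let $x_n$ minimize $\Psi_{G_n}$ subject to the commitments and to $|\bar x-a^\ast|\le\varepsilon$. Then $\Psi_{G_n}(x_n)\le\Phi(a^\ast)+o(1)$, which forces $\|x_n-a^\ast\|_{G_n}\to0$. The constraint on the mean is thus slack for large $n$. Each uncommitted player is then at a local minimum of a convex cost, so $x_n$ is an equilibrium.
\end{proof}

\section{Proofs of Section~\ref{sec:examples}}\label{sec:proofs-examples}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
\textbf{Step 1: $\delta<1/D$.} The best-reply map is a contraction for $\|\cdot\|_{G_n}$, with constant $\delta D$. It moves the constant profile $a^\ast$ by $o(1)$. Its fixed point is therefore within $o(1)$ of $a^\ast$.

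\textbf{Step 2: $\delta=1/D$.} Let $X_n$ be connected bipartite $D$-regular graphs with growing girth, and obtain $G_n$ by deleting one vertex $v_0$. Then $G_n\to T_D$. With the convention $x_{v_0}=0$,
\[
|G_n|\Psi_{G_n}(x)=\frac1{2D}\sum_{\{u,v\}\in E(X_n)}\big((x_u+x_v-1)^2-1\big).
\]
This function is convex and differentiable, so its minimizers are exactly the equilibria. By connectedness, the only minimizer equals $0$ on the side of $v_0$ and $1$ on the other side. Its distance from $a^\ast=1/2$ is $1/2$.

\textbf{Step 3: $\delta>1/D$.} By Lemma~\ref{lem:shift}, choose a cover $X_n$ of $K_{D,D}$ with girth at least $n$ and a mixing $w$-shift, where $w=n$. Denote its sides by $V_0$ and $V_1$. Let $\xi$ be the indicator of $V_1$ and let $\zeta\equiv a^\ast$. Then
\[
\eta:=\Psi_{X_n}(\zeta)-\Psi_{X_n}(\xi)=\frac14-\frac1{2(1+\delta D)}>0 .
\]
Put $L:=\lfloor c_0\eta w^2\rfloor$, and let $G_n$ be the subgraph of $\widetilde X_n$ induced by
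\[
\big(V_0\times\{1,\dots,7L\}\big)\cup\big(V_1\times\{1-w,\dots,7L+w\}\big).
\]
Since the girth tends to infinity and $w/L\to0$, we have $G_n\to T_D$.

Take any Nash equilibrium $x$ on $G_n$ and extend it by $\xi$ to $\widetilde X_n$. A player of $G_n$ over $V_0$ has no neighbors outside $G_n$. For a player over $V_1$, all neighbors outside $G_n$ play $0$. Hence every player of $G_n$ still plays a best reply in $\widetilde X_n$. Every other player $(v,t)$ with $t\le0$ satisfies $x(v,t)=x(v,t-1)=\xi_v$. Thus Proposition~\ref{prop:core} applies. As $|G_n|=(7L+w)|X_n|$, it gives $\|x-a^\ast\|_{G_n}^2\ge(c_0\eta)^2/8$ for large $n$.

\textbf{Step 4: connectedness.} Steps 2 and 3 give graphs on which every equilibrium has squared distance at least some $c_1>0$ from $a^\ast$. For a component $Y$ of $G_n$, let $m(Y)\le1$ be the least value of $\|x-a^\ast\|_Y^2$ over its equilibria. Equilibria can be chosen separately on the components, so the average of $m(Y)$, weighted by size, is at least $c_1$. The components with $m(Y)\ge c_1/2$ therefore contain at least a fraction $c_1/2$ of the vertices.

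Choose $r_n\to\infty$ so slowly that all but $o(|G_n|)$ vertices have the $r_n$-ball of $T_D$. In one of these components the fraction of exceptional vertices is $o(1)$. Replacing $G_n$ by that component proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The largest adjacency eigenvalue $\lambda_k$ of the ball of radius $k$ in $T_D$ increases to $\rho$. Choose $k$ with $\beta\lambda_k>1$, and let $u$ be the corresponding positive radial eigenvector with maximum $1$.

Take copies of the ball of radius $k+1$, indexed by $\Z$, and call them blocks. Designate two leaves of the ball, and join the second leaf of each block to the first leaf of the next. Root the resulting tree uniformly in one block. Its law $\mu$ is the limit of cyclic arrangements of blocks, so it is unimodular.

Let $K=[0,1]$, $B=-\beta$, and $f([G,v],a)=\frac12a^2+\tau_va$. Here $\tau_v=2\beta$ if $v$ has degree two, and $\tau_v=\tau>0$ otherwise. The zero rule is a quenched Nash equilibrium with potential $0$. Consider the rule that equals $u$ on the inner ball of each block and $0$ elsewhere. Its potential is a positive multiple of
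\[
\tfrac12(1-\beta\lambda_k)\sum_vu_v^2+\tau\sum_vu_v,
\]
which is negative for small $\tau$. Thus the zero rule does not minimize $\Phi$.

Now let $G_n\to\mu$ and fix vanishing commitments. Call an induced copy of a block \emph{intact} if it contains no committed player and its only edges to the rest of $G_n$ are one at each designated leaf. All but $o(|G_n|)$ players lie in intact copies. Let these players play $0$, and minimize $\Psi_{G_n}$ over the remaining uncommitted players. In an intact copy, the designated leaves have degree two, so $0$ is their best reply to every profile. All other players of the copy have only neighbors who play $0$, so $0$ is their best reply too. We obtain equilibria converging to the zero rule, which is therefore robust.
\end{proof}

\end{document}
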